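# Computing the nucleolus under side constraints or discounts is equivalent to finding characterization sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Granot, Granot and Zhu showed that the nucleolus is easy to compute once a small characterization set has been found. We prove two converses, valid for every class of games whose costs can be evaluated in polynomial time. First, if the nucleolus can be computed in polynomial time with respect to every polyhedron of preimputations, or merely verified on line segments, then characterization sets with at most $2n-2$ proper coalitions can be found in polynomial time. Second, the same conclusion holds for the ordinary nucleolus of games with a nonempty core, provided the algorithm allows listed costs to be lowered and detects an empty core. With neither kind of hypothesis, the converse is equivalent to FP = TFNP. We also show that when costs are minima of integer linear forms in arbitrary nonnegative weights, with coefficients of polynomial length, every polynomial algorithm for the nucleolus can be made strongly polynomial.

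**Key words:** Cooperative game, nucleolus, characterization set, polynomial equivalence

## 1. Introduction

The nucleolus of an $n$-person game is defined through all $2^n$ coalitions, yet at most $2n-2$ proper coalitions are needed to determine it (Reijnierse and Potters [1998]). The difficulty is to find them. Granot, Granot and Zhu [1998] called a family that determines the nucleolus a *characterization set*. They proved that the nucleolus can be computed in strongly polynomial time from such a family of polynomial size. Characterization sets underlie the results of Huberman [1980] on essential coalitions and of Solymosi and Raghavan [1994] on assignment games, and further ones were given by Solymosi and Sziklai [2016].

Later algorithms generate coalitions as they are needed. Their subroutine finds a coalition of minimum excess whose incidence vector lies outside a given subspace. This approach was used by Pashkovich [2022] for weighted voting games, by Könemann and Toth [2020] for games governed by dynamic programs, and by Lu, Xiao and Fang [2026] for flow games with public arcs.

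All these results are sufficient conditions. They leave open whether an algorithm could locate the nucleolus efficiently while the coalitions that determine it remain hard to find. For linear programming, the corresponding question is answered by the equivalence of optimization and separation (Grötschel, Lovász and Schrijver [1988]). That theorem does not settle the matter here, because the nucleolus can depend on coalitions whose inequalities never touch the core (Maschler, Peleg and Shapley [1979]).

In this paper we prove two equivalence theorems for the nucleolus. The first uses the setting of Granot, Granot and Zhu, in which the nucleolus and its characterization sets are defined with respect to a set $X_0$ of admissible allocations. When $X_0$ ranges over polyhedra of preimputations, the following tasks are polynomially equivalent:

- computing the nucleolus;
- finding a characterization set;
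- deciding whether a given family is a characterization set;
- deciding whether an endpoint of a segment is the nucleolus with respect to that segment;
- finding a minimum excess coalition outside a subspace that contains the all-ones vector.

The second theorem concerns the ordinary nucleolus of games with a nonempty core. Here computing the nucleolus, verifying it and finding a characterization set are equivalent, provided that the input may lower the costs of listed coalitions and that an empty core must be reported.

Neither theorem assumes anything about the games beyond polynomial time evaluation of costs. In both settings, therefore, the method of characterization sets succeeds whenever any method does. The new part is the recovery of coalitions from yes/no answers about the nucleolus. The passage from the subspace subroutine to the nucleolus is known from the papers above, and we repeat it in a form that also yields a characterization set.

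Section 2 introduces minimum bases, Section 3 recovers them from the nucleolus, and Section 4 proves the equivalences. Section 5 treats algorithms that allow neither side constraints nor discounts. For these the converse is false unless FP = TFNP, although strong polynomiality can still be obtained for combinatorial optimization games. Section 6 contains examples.

## 2. Characterization sets and minimum bases

Let $\Gamma=(N;c)$ be a cost game, with $N=\{1,\dots,n\}$, $n\ge2$ and $c(\emptyset)=0$. Revenue games are covered by a change of sign. A coalition is *proper* if it differs from $\emptyset$ and $N$. We write $\chi_S$ for the incidence vector of $S$, and $e(S,x)=c(S)-x(S)$ for its excess at $x\in\mathbb R^N$. For a family $\mathcal B$ of coalitions, $\langle\mathcal B\rangle$ denotes the linear span of $\chi_N$ and the vectors $\chi_B$, $B\in\mathcal B$.

The preimputations form the set $X^*=\{x:x(N)=c(N)\}$. An imputation is a preimputation with $x_i\le c(\{i\})$ for all $i$. The core consists of the preimputations at which no excess is negative. A *side payment* is a vector $d$ with $d(N)=0$.

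For a family $\mathcal T$ containing $N$, let $\theta_{\mathcal T}(x)$ list the excesses of its members in nondecreasing order. Let $\mathcal N(\Gamma^{\mathcal T},X_0)$ be the set of points that maximize $\theta_{\mathcal T}$ lexicographically over $X_0$. We omit $\mathcal T$ when $\mathcal T=2^N$.

Throughout, $X_0$ is a nonempty polyhedron contained in $X^*$. Then $\mathcal N(\Gamma,X_0)$ is a single point, the *nucleolus with respect to $X_0$*. This follows from Schmeidler [1969], since the preimputations whose excesses are all at least a given number form a compact set. The *ordinary nucleolus* is obtained when $X_0$ is the set of imputations. If the core is nonempty, the ordinary nucleolus lies in it and is also the nucleolus with respect to $X^*$.

**Definition 2.1.** *Following Granot, Granot and Zhu [1998], we call $\mathcal T$ a **characterization set**, or **c-set**, with respect to $X_0$ if $\mathcal N(\Gamma^{\mathcal T},X_0)=\mathcal N(\Gamma,X_0)$. We call it **stable** if every family containing it is also a c-set.*

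Stability is not automatic. Let $n=3$, and let coalitions of sizes $1,2,3$ cost $2,1,0$. The nucleolus is $0$, and the singletons together with $N$ form a c-set. This family ceases to be a c-set when $\{1,2\}$ is added.

**Definition 2.2.** *Let $\mathcal C$ be a family of proper coalitions. A **basis** of $\mathcal C$ is a maximal subfamily $\mathcal B$ whose incidence vectors, together with $\chi_N$, are linearly independent. It is a **minimum basis at $x$** if*
$$\chi_S\in\langle\{B\in\mathcal B:e(B,x)\le e(S,x)\}\rangle\qquad\text{for all }S\in\mathcal C.$$
*When $\mathcal C$ is not specified, it is the family of all proper coalitions.*

The displayed condition is that of Theorem 2.3 of Granot, Granot and Zhu [1998], except that $\chi_N$ may always be used. A minimum basis is obtained greedily, by repeatedly adding a member of least excess outside the current span.

Call $u\in\mathbb R^N$ *generic* if all $2^n$ excesses at $u$ are distinct. At a generic point, the greedy basis consists exactly of the members that are not spanned by $\chi_N$ and the members of smaller excess.

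We shall often use the following *cancellation rule*: when two excess vectors are compared, coalitions with the same excess at both points may be ignored. The rule holds because the comparison is decided by the smallest number that occurs in the two vectors with different multiplicities.

Let $x\in X^*$ and let $d\ne0$ be a side payment. A *leader* of $(x,d)$ is a coalition minimizing $e(S,x)$ subject to $d(S)\neq0$.

**Lemma 2.3.** *If some leader $S$ of $(x,d)$ has $d(S)>0$, then $\theta(x+sd)$ is lexicographically smaller than $\theta(x)$ for all $s>0$. Otherwise it is lexicographically greater for all sufficiently small $s>0$.*

*Proof.* Cancel the coalitions with $d(S)=0$, and use $e(S,x+sd)=e(S,x)-s\,d(S)$. In the first case the least remaining excess decreases. In the second case it increases for small $s$. ■

A *class of games* will mean a set of finite descriptions of games such that $n$ is polynomially bounded in the length of the description, and each cost $c(S)$ is a rational number computable in polynomial time. The description is part of the input of every problem below. All other data are rational, and polyhedra are given by explicit inequalities.

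## 3. Recovering coalitions from the nucleolus

Call a nonzero side payment $d$ *coalitional* if it vanishes on coalitions $Z_1,\dots,Z_{n-2}$ whose incidence vectors, together with $\chi_N$, are linearly independent. For $x\in X^*$, the segment $[x,x+d]$ is then obtained by prescribing the total charge of each $Z_j$ and bounding the charge of one player. Consider two problems.

**(S)** Given $x\in X^*$ and a coalitional $d$, together with $Z_1,\dots,Z_{n-2}$, decide whether $x$ is the nucleolus with respect to $[x,x+d]$.

**(B)** Given $x\in\mathbb Q^N$, find a minimum basis at $x$.

**Theorem 3.1.** *If (S) is solvable in polynomial time for a class of games, then so is (B).*

An answer to (S) reveals only a sign. We shall use signs to measure excesses, and then read off a coalition from the way its excess varies. We begin with the latter step.

Let $\mathcal B$ be a basis of $\mathcal C$ and let $B\in\mathcal B$. Put
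$$\mu(u)=\min\{e(S,u):S\in\mathcal C,\ \chi_S\notin\langle\mathcal B\setminus\{B\}\rangle\}.\tag{1}$$
A *threshold test* for $\mathcal C$ takes $\mathcal B$, $B$, a generic $u$ and a number $t$. It returns one of the statements "$\mu(u)\le t$" and "$\mu(u)\ge t$", and the statement returned must be true.

**Lemma 3.2.** *Given some basis of $\mathcal C$, a minimum basis of $\mathcal C$ at $x$ can be found in polynomial time, using threshold tests at generic points $u\le x$.*

*Proof.* From the bounds on the denominators, compute $\delta>0$ of polynomial length such that unequal excesses at $x$ differ by at least $\delta$. Put $\gamma=2^{-n-1}\delta$ and $u_i=x_i-2^{i-1}\gamma$. Any two excesses at $u$ differ by at least $\gamma$, and strict inequalities between excesses at $x$ persist at $u$. It therefore suffices to find the greedy basis at $u$.

Fix $\mathcal B$ and $B$, and let $S^*$ attain the minimum in (1). Lowering $u_i$ by $\gamma/2$ preserves the order of all excesses. It raises $\mu$ by $\gamma/2$ if $i\in S^*$, and leaves $\mu$ unchanged otherwise. By bisection with threshold tests, compute both values of $\mu$ to within $\gamma/10$. Doing so for every $i$ identifies $S^*$.

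Every member of $\mathcal C$ with smaller excess than $S^*$ has its vector in $\langle\mathcal B\setminus\{B\}\rangle$. Hence $S^*$ belongs to the greedy basis. Moreover, replacing $B$ by $S^*$ gives another basis. Make this replacement once at each position of the initial basis. The resulting basis is contained in the greedy basis, and so equals it. ■

The last paragraph is the usual exchange rule for minimum weight bases of a matroid.

*Proof of Theorem 3.1.* We may assume $n\ge7$, since otherwise all coalitions can be listed.

A *block* is a family $\mathcal C=\{S:S\cap K=A\}$, where $K=\{p,q,g_1,g_2,g_3,g_4\}$ consists of six players, $A\subseteq K$, $p\in A$ and $q\notin A$. Every proper coalition separates player 1 from some player $j$. Choosing one set $K\supseteq\{1,j\}$ for each $j\neq1$, we cover the proper coalitions by at most $32(n-1)$ blocks. The greedy rule, applied to the union of minimum bases of these blocks, gives a minimum basis of all proper coalitions.

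Fix a block $\mathcal C$, and put $J=N\setminus K$. The coalitions $A$ and $A\cup\{i\}$, $i\in J$, form a basis of $\mathcal C$. By Lemma 3.2, we need only construct a threshold test for $\mathcal C$.

Let $u$ be generic, and choose $R$ of polynomial length with $|e(S,u)|<R$ for all $S$. We may assume $|t|\le R$. Let $\mathcal C'$ be the block with $A\triangle\{g_4\}$ in place of $A$. We shall give one member of $\mathcal C'$ a prescribed excess and compare $\mu(u)$ with it.

*Step 1: Directions.* Describe a coalition $S$ with $p\in S$ and $q\notin S$ by $n-2$ binary variables. For $i\in J$, let $y_i=1$ if $i\in S$. For $j=1,\dots,4$, let $z_j=1$ if $g_j\in S\triangle A$. Thus $\mathcal C$ is given by $z=0000$ and $\mathcal C'$ by $z=0001$.

An affine function $h(y,z)$ is also an affine function of the membership indicators of the players in $N\setminus\{p,q\}$. Let $d_i$ be the coefficient of the indicator of $i$, let $d_p$ be the constant term, and choose $d_q$ so that $d(N)=0$. Then $d(S)=h(y,z)$ whenever $p\in S$ and $q\notin S$.

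If $h\neq0$ has $n-2$ affinely independent binary zeros, then $d$ is coalitional. Indeed, the corresponding incidence vectors are linearly independent because their $p$-coordinate is 1. They do not span $\chi_N$ because their $q$-coordinate is 0.

*Step 2: Points.* Let $\sigma\ge-2R$. Set $\pi_{g_1}=\pi_{g_2}=\pi_{g_3}=5R$ and $\pi_{g_4}=\sigma$, and define
$$x^\sigma_i=\begin{cases}u_i+\pi_i,&i\in A,\\ u_i-\pi_i,&i\in K\setminus A,\\ u_i,&i\in J.\end{cases}$$
Choose $\pi_p,\pi_q\ge5R$ so that $x^\sigma\in X^*$. This is possible since they enter $x^\sigma(N)$ with opposite signs. For every coalition $S$,
$$e(S,x^\sigma)+\pi(A)=e(S,u)+\pi\big(K\cap(S\triangle A)\big).\tag{2}$$
On $\mathcal C$ the right side is $e(S,u)$, which is less than $R$. On $\mathcal C'$ it is $e(S,u)+\sigma$. Everywhere else it exceeds $-R+5R-2R=2R$.

*Step 3: The member of least excess in a block.* For $i\in J$, take
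$$h=2y_i-1+z_1+z_2-z_3.$$
In the variables $(y_i,z_1,z_2,z_3)$, this function has the affinely independent zeros $0100$, $0010$, $1001$ and $0111$. It does not involve the other $n-6$ variables. Hence it has $n-2$ affinely independent binary zeros, and its side payment $d$ is coalitional.

On $\mathcal C$ we have $h=\pm1$. By (2), the unique leader of $(x^{5R},d)$ is the member of $\mathcal C$ with least excess at $u$. By Lemma 2.3, the answer to (S) is yes exactly when $i$ belongs to that member. So $|J|$ questions identify it.

Apply this step to the block $\mathcal C'$, and let $T$ be its member of least excess at $u$.

*Step 4: The test.* Let $\mathcal B$ and $B$ be given. The $y$-vectors of $\mathcal B\setminus\{B\}$ are $|J|$ affinely independent points of $\mathbb R^J$. Let $\ell(y)$ be a nonzero affine function vanishing on them. The coalitions admitted in (1) are precisely the members of $\mathcal C$ with $\ell\ne0$.

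Let $\rho>0$ be the maximum of $|\ell|$ on $\{0,1\}^J$, which is computed from the signs of the coefficients. Changing the sign of $\ell$ if necessary, choose a binary $y^1$ with $\ell(y^1)=\rho$. Let $y^0$ be the $y$-vector of a member of $\mathcal B\setminus\{B\}$. Define
$$h^\pm=\ell(y)-\rho(z_1+z_2-z_3)\pm2\rho z_4.$$
Both functions vanish on $\mathcal B\setminus\{B\}$ and at the points
$$(y^1;1000),\qquad(y^1;0100),\qquad(y^0;1010).$$
In addition, $h^+$ vanishes at $(y^0;1101)$ and $h^-$ vanishes at $(y^1;0011)$. For either function, each of the four added points uses a $z$-variable that is zero at all earlier points. We thus have $|J|+4=n-2$ affinely independent zeros, and the associated side payments $d^+$ and $d^-$ are coalitional.

On $\mathcal C$, both $d^+$ and $d^-$ agree with $\ell$. On $\mathcal C'$, we have $d^+\ge\rho$ and $d^-\le-\rho$.

Put $\sigma=t-e(T,u)$, so that the right side of (2) equals $t$ at $T$. Solve (S) for $(x^\sigma,d^+)$ and for $(x^\sigma,d^-)$.

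- If $\mu(u)<t$, the minimizer in (1) is the unique leader in both instances. By Lemma 2.3, the answers agree.
- If $\mu(u)>t$, then $T$ is the unique leader in both instances. The answers differ.

Return "$\mu(u)\le t$" if the answers agree, and "$\mu(u)\ge t$" otherwise. This is a threshold test, and all numbers used have polynomial length. ■

The segments in this proof generally lie outside the core. Our second reduction uses only the ordinary nucleolus of games with a nonempty core, together with detection of an empty core.

A *discounted game* is obtained from $\Gamma$ by giving the members of an explicit list of nonempty coalitions new costs, no larger than their old ones. The list may include $N$. Consider the following problems.

**(S′)** Given a discounted game and a vector $x$, decide whether the core of that game is nonempty and $x$ is its ordinary nucleolus.

**(B′)** Given $x\in\mathbb Q^N$, find a coalition with negative excess in $\Gamma$ or, if there is none, a minimum basis at $x$.

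**Theorem 3.3.** *If (S′) is solvable in polynomial time for a class of games, then so is (B′).*

*Proof.* Let $P=\{x\in\mathbb R^N:x(S)\le c(S)\text{ for all }S\subseteq N\}$.

We can test whether $x\in P$. First check the singletons and $N$ directly. Then discount each $\{i\}$ to $x_i$ and $N$ to $x(N)$. The resulting core is $\{x\}$ if $x\in P$, and is empty otherwise, so (S′) decides the question.

*Case 1: $x\in P$.* Every $u\le x$ lies in $P$, and any $n-1$ singletons form a basis. By Lemma 3.2, it suffices to give a threshold test for the family of all proper coalitions at a generic $u\in P$. If $t\le0$, return "$\mu(u)\ge t$".

Suppose $t>0$. Let $d$ be the side payment with $d(B)=1$ that vanishes on $\mathcal B\setminus\{B\}$. Make the following discounts:

- lower the cost of $N$ to $u(N)$;
- for each $Z\in\mathcal B\setminus\{B\}$, lower the costs of $Z$ and $N\setminus Z$ to $u(Z)$ and $u(N\setminus Z)$;
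- for $W=B$ and $W=N\setminus B$, lower the cost to $\min\{c(W),u(W)+t\}$.

The new core contains $u$ and lies on the line $u+\mathbb Rd$. Hence the new nucleolus is the nucleolus with respect to this line. By Lemma 2.3, it equals $u$ exactly when $d$ takes both signs on the leaders of $(u,d)$ in the new game.

If $t<\mu(u)$, these leaders are $B$ and $N\setminus B$, so $u$ is the nucleolus. If $t>\mu(u)$, the minimizer in (1) is the only leader, so $u$ is not the nucleolus. One call to (S′) therefore gives the test.

*Case 2: $x\notin P$.* If $x(N)>c(N)$, return $N$. Otherwise choose $x^0$ with coordinates so negative that every nonempty coalition has positive excess at $x^0$. Let $\lambda\in(0,1)$ be the largest number such that $z=x^0+\lambda(x-x^0)\in P$. It is a rational number of polynomial length, so membership tests, bisection and continued fractions determine it exactly.

Some proper coalition has excess zero at $z$. Hence the minimum basis at $z$ found by Case 1 contains a coalition with excess zero. That coalition has positive excess at $x^0$, and therefore negative excess at $x$. ■

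## 4. Sequential LP processes and the equivalence theorems

We now add four problems to (S) and (B).

**(N)** Given $X_0$, compute the nucleolus with respect to $X_0$.

**(C)** Given $X_0$, list a c-set with respect to $X_0$.

**(V)** Given $X_0$ and a listed family $\mathcal T$, decide whether $\mathcal T$ is a c-set with respect to $X_0$.

**(L)** Given $x\in\mathbb Q^N$ and a subspace $L\neq\mathbb R^N$ containing $\chi_N$, find a coalition minimizing $e(S,x)$ subject to $\chi_S\notin L$.

**Theorem 4.1.** *For any class of games, if one of (N), (C), (V), (S), (B), (L) is solvable in polynomial time, then all are. In that case (C) can be solved with a stable c-set having at most $2n-2$ proper coalitions.*

The corresponding problems for discounts are these.

**(N′)** Given a discounted game, report that its core is empty if it is, and otherwise compute its ordinary nucleolus.

**(C′)** Given a discounted game, report that its core is empty if it is, and otherwise list a c-set for its ordinary nucleolus.

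**Theorem 4.2.** *For any class of games, if one of (N′), (C′), (S′), (B′) is solvable in polynomial time, then all are. In that case (C′) can be solved with a stable c-set having at most $2n-2$ proper coalitions.*

We use two known facts.

First, for a listed family $\mathcal T$, the sequential LP process runs in polynomial time. It gives a linear description of $\mathcal N(\Gamma^{\mathcal T},X_0)$, unless it meets an unbounded program, in which case that set is empty (Maschler, Peleg and Shapley [1979]; Granot, Granot and Zhu [1998, Section 4]).

Second, suppose a linear program has inequalities of polynomial length, and a violated one can be found in polynomial time whenever one exists. Then feasibility can be decided in polynomial time. If the optimal value is finite, one can also find it, together with a subsystem of polynomial size having the same optimal value (Grötschel, Lovász and Schrijver [1988, Theorem 6.4.9 and Lemma 6.5.15]). Below, *solving* a program includes finding such a subsystem.

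The next lemma uses the familiar process with subspaces, as in Könemann and Toth [2020] and Lu, Xiao and Fang [2026]. The size bound is that of Reijnierse and Potters [1998].

**Lemma 4.3.** *For every $X_0$ there is a stable c-set with at most $2n-2$ proper coalitions. It can be found in polynomial time if the programs $P_k$ below can be solved in polynomial time.*

*Proof.* Let $\nu$ be the nucleolus with respect to $X_0$. We construct subspaces $L_k$ and explicit descriptions of the polyhedra
$$Y_k=\{y\in X_0:\ y-\nu\perp L_k\}.$$
Start with $L_0=\mathbb R\chi_N$ and $Y_0=X_0$. As long as $L_{k-1}\ne\mathbb R^N$, solve
$$P_k:\qquad\max\{r:\ y\in Y_{k-1};\ \ r+y(S)\le c(S)\text{ whenever }\chi_S\notin L_{k-1}\}.$$
Coalitions with vectors in $L_{k-1}$ have constant excess on $Y_{k-1}$. By the cancellation rule, the optimal value $r_k$ is attained at $y=\nu$.

Apply LP duality to the small subsystem. It gives positive weights $\lambda_S$ with sum 1, on coalitions whose vectors lie outside $L_{k-1}$, such that
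$$\sum_S\lambda_S\,e(S,y)\le r_k\qquad\text{for all }y\in Y_{k-1}.\tag{3}$$
Taking $y=\nu$ shows that each of these coalitions has $e(S,\nu)=r_k$. The left side of (3) is thus $r_k-(\sum_S\lambda_S\chi_S)\cdot(y-\nu)$. It depends only on $\sum_S\lambda_S\chi_S$ modulo $L_{k-1}$.

By Carathéodory's reduction, we may therefore preserve (3) while shrinking the support to a family $\mathcal T_k$ whose vectors are affinely independent modulo $L_{k-1}$. Let $L_k$ be spanned by $L_{k-1}$ and these vectors. Then $Y_k$ is obtained from $Y_{k-1}$ by adding the equations $e(S,y)=r_k$, $S\in\mathcal T_k$. Furthermore,
$$\dim L_k-\dim L_{k-1}\ge\max\{1,|\mathcal T_k|-1\}\ge|\mathcal T_k|/2.$$
So the process ends with $Y_k=\{\nu\}$ after at most $n-1$ rounds, and $\mathcal T=\{N\}\cup\bigcup_k\mathcal T_k$ has at most $2n-2$ proper members.

By Cramer's rule, each $r_k$ is an affine function of $r_1,\dots,r_{k-1}$ whose coefficients have length bounded by a fixed polynomial in the input. The $r_k$ thus solve a triangular system of polynomial length, and have polynomial length themselves.

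It remains to prove that $\mathcal T$ is a stable c-set. Let $\mathcal U\supseteq\mathcal T$, and let $y\in X_0$ be such that $\theta_{\mathcal U}(y)$ is lexicographically at least $\theta_{\mathcal U}(\nu)$. Suppose $y\in Y_{k-1}$. By the cancellation rule, $e(S,y)\ge r_k$ for every $S\in\mathcal U$ with $\chi_S\notin L_{k-1}$. Then (3) forces equality on $\mathcal T_k$, so $y\in Y_k$. By induction $y=\nu$, and hence $\mathcal N(\Gamma^{\mathcal U},X_0)=\{\nu\}$. ■

*Proof of Theorem 4.1.* We give a cycle of implications.

(B) ⇒ (L). Among the members of a minimum basis whose vectors lie outside $L$, take one of least excess. It solves (L), by Definition 2.2.

(L) ⇒ (C). Problem (L) separates the coalition constraints of $P_k$, so Lemma 4.3 applies. It also gives stability and the size bound.

(C) ⇒ (N). Run the sequential LP process on the c-set.

(N) ⇒ (V). Run the process on $\mathcal T$, and check by linear programming whether its outcome consists of the nucleolus alone.

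(V) ⇒ (S). Choose $i$ with $d_i>0$, and let $\mathcal T=\{N,\{i\}\}$. Then $\mathcal N(\Gamma^{\mathcal T},[x,x+d])=\{x\}$. So $\mathcal T$ is a c-set exactly when $x$ is the nucleolus with respect to the segment.

(S) ⇒ (B). This is Theorem 3.1. ■

*Proof of Theorem 4.2.* The sequential LP process gives (C′) ⇒ (N′), and (N′) ⇒ (S′) is immediate. Theorem 3.3 gives (S′) ⇒ (B′). We prove (B′) ⇒ (C′).

Let $\Gamma'$ be a discounted game. Its core is defined by the inequalities of $\Gamma$, those of the listed coalitions, and the efficiency equation. Hence (B′) allows us to decide whether it is empty.

Suppose it is not, and let $\nu$ be the nucleolus of $\Gamma'$. Apply Lemma 4.3 to $\Gamma'$ and its set of preimputations. Since $\nu$ is in the core, every $r_k$ is nonnegative. Adding the constraint $r\ge0$ therefore changes neither the optimal value of $P_k$ nor that of any subsystem.

To separate a point $(y,r)$ with $y\in Y_{k-1}$ and $r\ge0$, apply (B′) at $y$.

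Suppose it returns a coalition $S$ with negative excess. Then $S$ also has negative excess in $\Gamma'$. Its vector is outside $L_{k-1}$, since otherwise its excesses at $y$ and $\nu$ would agree. Thus $S$ gives a violated constraint of $P_k$.

Otherwise (B′) returns a minimum basis, from which we obtain a coalition of least $\Gamma$-excess outside $L_{k-1}$. Comparing it with the listed coalitions outside $L_{k-1}$ gives one of least $\Gamma'$-excess, which settles separation.

Lemma 4.3 now gives a stable c-set with respect to the preimputations. Since $\nu$ is an imputation, it is also a stable c-set for the ordinary nucleolus. ■

## 5. The nucleolus without side constraints or discounts

One might hope to recover a c-set from an algorithm that computes only the ordinary nucleolus of the unmodified game. We show that this would have unlikely consequences.

Recall that TFNP consists of the search problems in which every input has a solution of polynomial length, and solutions can be checked in polynomial time (Megiddo and Papadimitriou [1991]). Integer factoring is an example. The statement FP = TFNP means that all these problems are solvable in polynomial time.

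**Theorem 5.1.** *The following are equivalent.*

*(i) FP = TFNP.*

*(ii) For every class of games with polynomial time recognizable descriptions and nonempty imputation sets, if the ordinary nucleolus can be computed in polynomial time, then a c-set for it can be found in polynomial time.*

*Proof.* Assume (i). By Lemma 4.3, a c-set with at most $2n-2$ proper members exists. Once the nucleolus is known, a proposed c-set can be checked by the sequential LP process. Finding one is therefore a TFNP problem, and (ii) follows.

Assume (ii), and take a TFNP problem. By padding, let the solutions for a given input be binary strings of one length $m\ge1$. Form a game with $3(m+1)$ players, divided into triples numbered $0,\dots,m$. For a coalition $S$, let $b_j=1$ if $S$ contains a majority of triple $j$, and $b_j=0$ otherwise. Call $S$ *good* if $(b_1\oplus b_0,\dots,b_m\oplus b_0)$ is a solution. Put
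$$c(S)=\begin{cases}0,&S\text{ good or }S\in\{\emptyset,N\},\\ \sum_{i\in S}2^i,&\text{otherwise.}\end{cases}$$

The core contains $0$. Complements of good coalitions are good, so $x(S)=0$ for every core point $x$ and every good $S$. Some union $S$ of triples is good, and so is $S\triangle\{i\}$ for each player $i$. Hence the core is $\{0\}$, and the nucleolus is $0$ throughout this class. By (ii), a c-set $\mathcal T$ can be found in polynomial time.

If the zero string is a solution, we are done. Otherwise all singletons have positive cost, so every sufficiently small side payment is an imputation. In particular, $\mathcal T$ must contain a proper coalition.

Suppose no proper member of $\mathcal T$ is good. Then their excesses at $0$ are distinct, and a small side payment raises the least of them. This contradicts the fact that $\mathcal T$ is a c-set. So $\mathcal T$ contains a good coalition, from which we read a solution. ■

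Characterization sets also give strong polynomiality. For combinatorial optimization games, this benefit can be had even when no c-set is available.

Call a class *linearly weighted* if each description consists of a combinatorial part of length $s$ and an arbitrary weight vector $w\in\mathbb Q^m_+$, with $n,m\le s$, and
$$c(S)=\min\{w\cdot z:z\in F(S)\}.$$
Here the nonempty sets $F(S)\subseteq\mathbb Z^m$ depend only on the combinatorial part, and their members have length polynomial in $s$.

**Theorem 5.2.** *Consider a linearly weighted class in which imputations exist for all $w\ge0$. If the ordinary nucleolus can be computed in polynomial time, then it can be computed in strongly polynomial time, with a number of arithmetic operations polynomial in $s$.*

*Proof.* Fix the combinatorial part, and let $\nu(w)$ be the nucleolus. It is continuous on $\mathbb R^m_+$ (Schmeidler [1969]).

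Consider the linear system consisting of efficiency, all equalities between excesses of proper coalitions that hold at $\nu(w)$, and all individual rationality constraints tight there. We claim that $\nu(w)$ is its only solution. A nonzero solution $d$ of the homogeneous system would take the same value on all leaders of $(\nu(w),d)$. By Lemma 2.3, a small step along $d$ or $-d$ would then give a better imputation.

By Cramer's rule, $\nu(w)=Mw$ for some $M$ in a finite set $\mathcal M$ of rational matrices of length polynomial in $s$. Choose an integer $H\ge2$, of length polynomial in $s$, such that every nonzero row of a difference of two such matrices is proportional to an integer vector $b$ with $\|b\|_1<H$.

The hyperplanes $b\cdot w=0$, for integer $b$ with $0<\|b\|_1<H$, divide the orthant into open cells. Within a cell, distinct matrices in $\mathcal M$ give distinct values at every point. The relatively closed sets $\{w:\nu(w)=Mw\}$ thus partition the cell. By connectedness, a single $M$ serves on the whole cell, and by continuity it serves on the closure.

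Frank and Tardos [1987] give a strongly polynomial algorithm that finds an integer vector $\bar w$, of length polynomial in $m$ and $\log H$, such that $b\cdot\bar w$ and $b\cdot w$ have the same sign for all these $b$. Put
$$v=H^{m+1}\bar w+(H,H^2,\dots,H^m).$$
Each $b\cdot v$ is a nonzero multiple of $H$, and has the sign of $b\cdot w$ when the latter is nonzero. Let $v^j$ be obtained by adding 1 to the $j$th coordinate of $v$. Since $|b_j|<H$, the points $v,v^1,\dots,v^m$ lie in one open cell, whose closure contains $w$. Consequently,
$$\nu(w)=\sum_{j=1}^m w_j\big(\nu(v^j)-\nu(v)\big).$$
The given algorithm is needed only at these $m+1$ points, whose length is polynomial in $s$. ■

For instance, the theorem applies to the polynomial algorithm of Könemann, Pashkovich and Toth [2020] for weighted matching games.

## 6. Examples

### 6.1. Essential and saturated coalitions

The two general c-sets treated by Granot, Granot and Zhu [1998, Section 3] fall under Theorem 4.2 whenever they can be listed in polynomial time.

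Suppose first that the essential coalitions can be listed. Every coalition $S$ has a partition into essential coalitions whose excesses sum to at most $e(S,x)$. So if any excess is negative, an essential one is. Otherwise each part has excess at most $e(S,x)$, and the greedy rule applied to the proper essential coalitions gives a minimum basis. Thus (B′) is solvable in polynomial time.

Suppose next that the game is monotone and its irreducible saturated coalitions can be listed. By Lemmas 3.2 and 3.4 of that paper, every $S$ is covered by disjoint listed coalitions $U_j$ with $\sum_jc(U_j)\le c(S)$. For a listed $U$ and $T\subseteq U$, put $f_U(T)=c(U)-x(T)$. Then
$$e(T,x)\le f_U(T)\qquad\text{and}\qquad e(S,x)\ge\sum_jf_{U_j}(S\cap U_j).$$
The function $f_U$ is minimized at $T_U=\{i\in U:x_i>0\}$. If one of these minima is negative, we have a coalition with negative excess.

Otherwise no excess is negative, and (L) at $x$ reduces to minimizing each $f_U$ subject to $\chi_T\notin L$. When this problem is feasible, its minimum is attained at $T_U$ or at a set differing from $T_U$ in one player. Repeated use of (L) gives the greedy basis, and so solves (B′).

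### 6.2. New algorithms from old ones

Knowing the nucleoli of two games gives no evident way to find the nucleolus of their minimum. Theorem 4.1 provides such transfers at the level of algorithms.

**Corollary 6.1.** *Suppose (N), or merely (S), is solvable in polynomial time for a class of games. Then the following can be computed in polynomial time with respect to any nonempty polyhedron of preimputations:*

*(i) the nucleolus of $(N;\min\{c_1,\dots,c_k\})$, for listed games $(N;c_j)$ in the class;*

*(ii) the nucleolus of any subgame of a game in the class;*

*(iii) the per capita nucleolus of any game in the class, in which $e(S,x)$ is replaced by $e(S,x)/|S|$.*

*Proof.* By Theorem 4.1, we can solve (L).

For (i), solve (L) in each game, keep the best answer, and apply Theorem 4.1 again.

For (ii), let the subgame have player set $N'$. Replace $L$ by $L\oplus\mathbb R^{N\setminus N'}$, which contains $\chi_N$. Give the players outside $N'$ charges so negative that no minimizer contains them. This solves (L) for the subgame.

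For (iii), run the process of Lemma 4.3 with $e(S,y)/|S|$ in place of $e(S,y)$, using the vectors $\chi_S/|S|$ in Carathéodory's reduction. The coalition constraints become $e(S,y+r\chi_N)\ge0$. They are separated by solving (L) at $y+r\chi_N$. ■
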